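# A short proof that the greedy algorithm with withdrawals is better than greedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted $k$-set cover problem asks for a cheapest cover of a ground set by given sets, each having a positive cost and at most $k$ elements. The greedy algorithm has approximation ratio $H_k=\sum_{i=1}^k\frac1i$. Hassin and Levin proved that a modification, which may withdraw a set it chose earlier, has ratio at most $H_k-\frac{k-1}{8k^9}$ and runs in polynomial time for every constant $k$. We give a short, self-contained proof of their theorem, based on a single charging lemma. For the same algorithm and every $k\ge2$, the proof yields the stronger bound $H_k-\frac{H_k-1}{4k^4+1}$. If the one parameter of the algorithm is changed, it yields $H_k-\frac{H_k-1}{8k^2}$.

## 1 Introduction

An instance of the WEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a family $\mathcal F$ of subsets of $E$ whose union is $E$. Every $S\in\mathcal F$ has at most $k$ elements and a cost $c_S>0$. A *cover* is a subfamily $C\subseteq\mathcal F$ whose union is $E$, and we seek one of minimum cost $c(C)=\sum_{S\in C}c_S$. The problem is trivial for $k=1$, so we assume throughout that $k\ge2$.

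Johnson [8] and Lovász [9] showed that the greedy algorithm has approximation ratio $H_k$ for unit costs, and Chvátal [1] extended this to arbitrary costs. Only lower-order terms can be improved, since Trevisan [10] proved that it is NP-hard to approximate the problem within $\ln k-O(\ln\ln k)$. For unit costs, Goldschmidt, Hochbaum and Yu [4] reached $H_k-\frac16$, Halldórsson [6] reached $H_k-\frac13$, and Duh and Fürer [2] reached $H_k-\frac12$. Fujito and Okumura [3] obtained $H_k-\frac1{12}$ when all costs are 1 or 2.

The first improvement for arbitrary costs is due to Hassin and Levin [7]. Their *greedy algorithm with withdrawals* (GAWW) has ratio at most $H_k-\frac{k-1}{8k^9}$ and runs in polynomial time for constant $k$ [7, Theorem 11]. Their analysis pads and replicates the instance, proves a monotonicity property of prices along sequences of withdrawals, and then estimates the sets of the final solution case by case.

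The simplest proof known to us that $H_k$ can be beaten is due to Gupta, Lee and Li [5]. It concerns a different algorithm, a local search guided by a potential function. For every $\eta>0$ they obtain $H_k-\frac1{8k}+\eta$ with moves that add two sets, and $H_k-\Omega(\frac{\log^2k}{k})+\eta$ with moves that add $k$ sets. These guarantees are better than ours for large $k$. Their proof chooses a coefficient of the potential for each set size, averages over a balanced family of test moves, and passes to approximate local optima to obtain polynomial time. It gives no bound for GAWW.

In this paper we prove the theorem of Hassin and Levin for their own algorithm, with the improved ratio $H_k-\frac{H_k-1}{4k^4+1}$. We use no transformation of the instance for the analysis, no potential function and no convergence argument. We measure the *slack* in Chvátal's bound on the price of each element, and show that every greedy step that leaves a set of the optimum partly covered forces some slack, either in that step or in one later step.

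The prices come from [1]. Two further ingredients come from Lemmas 8 and 9 of [7]: a withdrawal step saves a fixed fraction of the greedy price, and a set $X$ should be tested against the optimal sets that meet it at the next time one of their elements is covered. A similar test move appears in [5]. Our contribution is the accounting. We charge each greedy step whether or not its set survives, so we never examine the sets that a withdrawal inserts. One linear inequality then replaces the case estimates of [7].

**Paper overview:** Section 2 recalls Chvátal's argument in the form we need. Section 3 describes GAWW, and Section 4 proves its performance guarantee. Section 5 comments on the bound.

## 2 The greedy algorithm

Let $U$ denote the set of elements that are still uncovered. The greedy algorithm repeatedly chooses a set $S$ that minimizes $c_S/|S\cap U|$, and gives this ratio as a *price* to every element of $S\cap U$. The cost of its cover is the sum of the prices.

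Consider any procedure that covers $E$ in iterations, and fix $O\in\mathcal F$. Suppose that $e\in O$ is first covered in an iteration at whose start $O$ has $u$ uncovered elements. We call $c_O/u$ the *quota* of $e$ in $O$. If the elements of $O$ are listed in reverse order of covering, then the $i$-th one has $u\ge i$. Hence

$$\text{the quotas in } O \text{ sum to at most } H_k\,c_O. \tag{1}$$

The greedy algorithm could always have chosen $O$, so no price exceeds the corresponding quota. Summing (1) over an optimal cover gives Chvátal's bound $H_k$.

## 3 The greedy algorithm with withdrawals

We state the algorithm of [7] with a parameter $\varepsilon$, a fixed rational number satisfying

$$0<\varepsilon\le\frac1{2k-1}. \tag{2}$$

Hassin and Levin take $\varepsilon=1/k^3$, which satisfies (2); their $\alpha_k$ is $1-\varepsilon$. They also prefer minimal sets when breaking ties among withdrawals. Our analysis allows those ties to be broken arbitrarily.

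**Algorithm GAWW:**

1. **Initialization:** Extend $\mathcal F$ by all nonempty subsets of its members. Give each set of the extended family the least cost of an original set containing it. Let $SOL:=\emptyset$ and $U:=E$.

2. **Iteration:** While $U\neq\emptyset$:

   (a) Let $g$ be the minimum of $c_S/|S\cap U|$ over all $S\in\mathcal F$ that meet $U$, and let $X$ be an inclusion-minimal set attaining it. We call $g$ the *threshold* of the iteration.

   (b) Consider all pairs $(Y,C)$ in which $Y\in SOL$ and $C\subseteq\mathcal F$ consists of at most $k$ sets whose union contains $Y$ and meets $U$. For each pair let
   $$r(Y,C)=\frac{c(C)-c_Y}{|U\cap\bigcup C|}.$$

   (c) **Greedy step:** If every pair has $r(Y,C)\ge(1-\varepsilon)g$, add $X$ to $SOL$. Give each newly covered element $e$ the price $p(e):=g$ and remove it from $U$.

   (d) **Withdrawal step:** Otherwise take a pair minimizing $r(Y,C)$, and let $SOL:=(SOL\setminus\{Y\})\cup C$. Give each newly covered element $e$ the price $p(e):=r(Y,C)$ and remove it from $U$.

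3. Return $SOL$.

The initialization preserves the optimal cost, and a cover by the new sets converts into a cover by original sets at no extra cost. From now on $\mathcal F$ is the extended family.

Three properties follow directly from the description.

- The thresholds are positive and never decrease, because $U$ only shrinks.
- In a greedy step $X\subseteq U$, since otherwise $X\cap U$ would be a smaller set attaining $g$. Thus $c_X=g|X|$, and the sets inserted by greedy steps are pairwise disjoint.
- Each iteration raises $c(SOL)$ by at most the sum of the prices it assigns. Thus the final cost is at most the sum of all prices.

**Lemma 1** *For every constant $k$, GAWW returns a cover in polynomial time.*

**Proof:** The initialization enlarges $\mathcal F$ by a factor of at most $2^k$. The union of $SOL$ is always $E\setminus U$, and every iteration shrinks $U$. So there are at most $n$ iterations, and each examines $O(|\mathcal F|^{k+1})$ pairs. ■

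## 4 The analysis of algorithm GAWW

Fix an optimal cover $OPT$ and let $c^*=c(OPT)$. Passing to a subset never raises the cost, so we may take $OPT$ to be a partition of $E$. For $e\in O\in OPT$, let $q(e)$ be the quota of $e$ in $O$, and let
$$s(e)=q(e)-p(e)$$
be its *slack*. Call $e$ *late* if the iteration that covers it leaves $O$ completely covered, and *early* otherwise. For $A\subseteq E$ we write $p(A)$, $q(A)$ and $s(A)$ for the sums over $A$.

If $e\in O$ is covered in an iteration with threshold $g$, then $q(e)\ge g$, because $O$ is a candidate in step 2(a). The price of $e$ is $g$ in a greedy step and less than $(1-\varepsilon)g$ in a withdrawal step. Therefore

$$s(e)\ge0\ \text{ always,}\qquad s(e)\ge\varepsilon g\ \text{ in a withdrawal step.} \tag{3}$$

Let $\mathcal G$ be the family of sets that were inserted by a greedy step and contain an early element. We include sets that were withdrawn afterwards. For $X\in\mathcal G$, let $t_X$ be the threshold of the greedy step that inserted $X$.

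**Lemma 2** *One can choose an element $y_X$ for every $X\in\mathcal G$ so that no element is chosen more than twice and*
$$\varepsilon\,t_X\le 2s(X)+s(y_X).$$

**Proof:** Fix $X\in\mathcal G$ and write $t=t_X$. Let $C$ consist of the sets of $OPT$ that meet $X$; there are at most $k$ of them. For $O\in C$, let $n_O\le k-1$ be the number of uncovered elements of $O$ just after the step that inserted $X$. Since $X$ contains an early element, $N=\sum_{O\in C}n_O\ge1$.

Let $I$ be the first later iteration that withdraws $X$ or covers a new element of $\bigcup C$. It exists because $N\ge1$. Let $y=y_X$ be an element newly covered in $I$, taken from $\bigcup C$ if possible.

The element $y$ determines $X$ up to two possibilities. Either $X$ is the set withdrawn in $I$, or $X$ was inserted by the last iteration before $I$ that covered a new element of the optimal set containing $y$. So no element is chosen more than twice.

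If $I$ is a withdrawal step, then its threshold is at least $t$, and (3) gives $s(y)\ge\varepsilon t$, as required.

Suppose that $I$ is a greedy step, so $y\in\bigcup C$. At the start of $I$, the set $X$ is still in $SOL$ and each $O\in C$ still has $n_O$ uncovered elements. Hence the pair $(X,C)$ is examined in $I$, and
$$(1-\varepsilon)\,p(y)\le r(X,C)=\frac{c(C)-c_X}{N}.$$
The elements of $X\cap O$ share the quota $q_O=c_O/(|X\cap O|+n_O)$ and have price $t$. Since slacks are nonnegative, $t\le q_O\le t+s(X)$. Using $c_X=p(X)$, we get
$$c(C)-c_X=q(X)+\sum_{O\in C}n_O\,q_O-p(X)\le s(X)+N\big(t+s(X)\big).$$
As $N\ge1$, it follows that
$$(1-\varepsilon)\,p(y)\le t+2s(X).$$
On the other hand, for the set $O\in C$ that contains $y$,
$$q(y)=\frac{c_O}{n_O}\ge\frac{n_O+1}{n_O}\,q_O\ge\frac{k}{k-1}\,t.$$
Therefore
$$s(y)\ge(1-\varepsilon)\big(q(y)-p(y)\big)\ge\Big(\frac{(1-\varepsilon)k}{k-1}-1\Big)t-2s(X)\ge\varepsilon t-2s(X).$$
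The last inequality is equivalent to $(2k-1)\varepsilon\le1$, which is (2). ■

**Theorem 3** *Let $k\ge2$ be a constant and let $0<\varepsilon\le\frac1{2k-1}$ be a fixed rational number. GAWW runs in polynomial time, and its approximation ratio is at most*
$$H_k-\frac{H_k-1}{4k/\varepsilon+1}.$$
*In particular, with the value $\varepsilon=1/k^3$ of Hassin and Levin, the ratio is at most*
$$H_k-\frac{H_k-1}{4k^4+1}\ \le\ H_k-\frac{k-1}{8k^9}.$$

**Proof:** The running time is given by Lemma 1. Let $P$ be the total price of the early elements, and let $W$ be the set of elements first covered in withdrawal steps. Every early element lies in $W$ or in a set $X\in\mathcal G$. By (3), each $e\in W$ satisfies $s(e)\ge0$ and $s(e)\ge\varepsilon p(e)$. The early elements of a set $X\in\mathcal G$ have total price at most $k\,t_X$. So Lemma 2 gives
$$\varepsilon P\le s(W)+2k\sum_{X\in\mathcal G}s(X)+k\sum_{X\in\mathcal G}s(y_X)\le4k\,s(E).$$
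Here the first two terms total at most $2k\,s(E)$, because $W$ and the sets of $\mathcal G$ are pairwise disjoint. The third is at most $2k\,s(E)$, because no element is chosen more than twice.

The late elements of a set $O\in OPT$ have quotas summing to exactly $c_O$, so $p(E)\le c^*+P$. By (1), $s(E)\le H_kc^*-p(E)$. With $K=4k/\varepsilon$ we obtain
$$p(E)\le c^*+K\big(H_kc^*-p(E)\big),$$
and hence
$$c(SOL)\le p(E)\le\Big(H_k-\frac{H_k-1}{K+1}\Big)c^*.$$
For $\varepsilon=1/k^3$ we have $K=4k^4$. The last claim follows from $H_k-1\ge\frac{k-1}{k}$ and $4k^4+1\le8k^8$. ■

**Remark 4** For $\varepsilon=\frac1{2k-1}$ we have $K+1=8k^2-4k+1\le8k^2$. With this value of the parameter, the ratio of GAWW is at most $H_k-\frac{H_k-1}{8k^2}$.

## 5 Discussion

The proof shows how $\varepsilon$ should be chosen. A withdrawal step is guaranteed a slack of $\varepsilon$ times the threshold, which favors a large $\varepsilon$. But a greedy step may then be preferred to a withdrawal that is cheaper by a factor of $1-\varepsilon$. This loss must be absorbed by the factor $\frac{k}{k-1}$ by which the quotas in an optimal set are guaranteed to grow from one step to the next. Condition (2) balances the two effects.

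We do not claim that Theorem 3 is tight. The proof loses a factor of $k$ when it pays for all the elements of $X$ with slack of only $\varepsilon t_X$. We leave open whether a finer analysis of GAWW, for a suitable $\varepsilon$, can match the guarantees of the local search in [5].
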